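\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\title{Sobolev Training for Operator Learning:\\ Exponential Acceleration for Kernels of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how a derivative term in the loss changes the training of integral operators with ReLU kernels. The convergence theorem of Cho, Ryu and Hwang covers a kernel of rank one and inputs proportional to the target neuron, and it gives no rate. We allow any rank and general inputs. Near the target, the gradient flow of the Sobolev loss finds every direction in finite time and then converges exponentially. In contrast, the $L^2$ flow generically cannot converge faster than $1/t$ once the rank is overestimated. For rank-one targets, the separation extends to small initializations far from the target. We also prove the original rank-one comparison unconditionally, on a larger region and with an explicit gain.
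\end{abstract}

\section{Introduction}

Neural networks have become a common tool for computing with partial differential equations. In operator learning, a network is fitted to pairs of input and output functions and then serves as a fast surrogate for a solver. FNO \cite{fno} and DeepONet \cite{deeponet} are the standard examples.

Sobolev Training \cite{czarnecki} fits the derivatives of a target together with its values. Cho, Ryu and Hwang \cite{crh} brought it to operator learning, with derivatives estimated on a mesh. Their main theorem concerns the kernel $\sigma(w^Tx)\sigma(w^Ty)$ and inputs that are multiples of the target neuron. It states that the $L^2$ flow converges from the ball $\|w-w^*\|<\|w^*\|$, and that the derivative term makes $\|w-w^*\|^2$ decrease faster there. The second statement rests on an inequality that is supported by a plot and then assumed. Neither statement has a rate, so the theorem does not distinguish Sobolev Training from a larger learning rate.

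We show that the two differ as soon as the kernel has more terms than the target needs. The Sobolev loss then turns convergence that is at best polynomial into exponential convergence. To our knowledge, such a separation was not known for operators or for ordinary teacher--student networks.

There are two difficulties. First, for ReLU the gradient of the expected derivative loss is not the expected gradient. The difference is a force that pulls a neuron toward a target direction and keeps its size as the angle tends to zero. We show that difference quotients on a fine mesh retain this force, and that the separation fails without it.

Second, the same force makes the trained neurons repel each other. Near the target, the total attraction and the total repulsion have equal strength. We use an inequality for spherical triangles to show that the attraction wins on average, with a constant that is independent of the rank.

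The contributions are the following.
\begin{itemize}
\item Finite-time alignment and local exponential convergence of the Sobolev flow for targets and models of any rank, with inputs that need not be related to the target.
\item Convergence from small initializations in a cone wider than a half-space, for rank-one targets and models of any rank. This covers the inputs of \cite{crh} and Gaussian random fields.
\item A $1/t$ lower bound for the $L^2$ flow whenever the rank is overestimated.
\item A complete and quantitative proof of the comparison in \cite{crh}, with the exact exponents of its two flows.
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
Throughout, $n\ge2$, $\sigma(t)=\max(0,t)$, and $x,y,\xi$ are independent $\mathcal N(0,I_n)$ vectors. The Euclidean and Frobenius norms are both written $\|\cdot\|$, and $\theta(w,w')\in[0,\pi]$ is the angle between two nonzero vectors. For unit vectors $e'\ne\pm e$, put
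\[
P_e=I_n-ee^T,\qquad \tau(e,e')=P_ee'/\|P_ee'\|.
\]
The spherical gradient of $\theta(\cdot,e')$ at $e$ is $-\tau(e,e')$. Unless we say otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $n$, the weight $\lambda$ below, the inputs and the target. In particular, they do not depend on the rank of the model.

\subsection{Sobolev spaces and Sobolev Training}
Fix $\lambda>0$. We work in the Gaussian Sobolev space whose squared norm is $\E\|f(x)\|^2+\lambda\E\|D_xf(x)\|^2$, where $D_x$ is the weak derivative. Sobolev Training minimizes this quantity for the residual, and ordinary training keeps only its first term. The choice in \cite{crh} is $\lambda=1$.

\subsection{Operator Learning}
For $W=(w_1,\dots,w_m)\in\R^{n\times m}$ and inputs $v_1,\dots,v_N$, consider
\[
\kappa_W(x,y)=\sum_{i=1}^m\sigma(w_i^Tx)\sigma(w_i^Ty),\qquad u_k(x;W)=\E_y[\kappa_W(x,y)v_k(y)].
\]
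The data are the functions $u_k(\cdot\,;W^*)$, where the target $W^*$ has $m^*\le m$ columns. Define
\[
\cA f(w)=\E[\sigma(w^Ty)f(y)],\qquad \Phi=N^{-1/2}(\cA v_1,\dots,\cA v_N)^T .
\]
The residual and the losses are
\begin{gather*}
R(x)=\sum_{i=1}^m\Phi(w_i)\sigma(w_i^Tx)-\sum_{j=1}^{m^*}\Phi(w_j^*)\sigma(w_j^{*T}x),\\
\cL_{L^2}=\E\|R(x)\|^2,\qquad \cL_{Der}=\E\|D_xR(x)\|^2,\qquad \cL_{Sob}=\cL_{L^2}+\lambda\cL_{Der}.
\end{gather*}
We always make the following assumption.
\begin{itemize}
\item[(A)] The inputs are Borel functions of at most polynomial growth. No two $w_j^*$ are linearly dependent, and $\Phi(w_j^*)\ne0$ for every $j$.
\end{itemize}
The last condition says that each term of the target contributes to the data. The setting of \cite{crh} is $m=1$ together with
\begin{equation}\label{eq:special}
m^*=1,\qquad v_k(y)=\mu_k\sigma(w^{*T}y),\qquad \mu^2:=\frac1N\sum_k\mu_k^2>0 .
\end{equation}

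Let $\cM$ be the set of $W$ whose columns can be divided into $m^*$ groups, so that the $j$th group consists of nonnegative multiples of $w_j^*$ whose squared norms sum to $\|w_j^*\|^2$. This is exactly the set where $\kappa_W=\kappa_{W^*}$. Indeed, equal kernels have equal ranges, so each $\sigma(w_i^T\cdot)$ is a combination of the $\sigma(w_j^{*T}\cdot)$, and it remains to compare kinks and coefficients. The role of $\|w-w^*\|$ is therefore played by
\[
d(W)=\operatorname{dist}(W,\cM).
\]

\subsection{Results on the convergence analysis}
The closest result is the main theorem of \cite{crh}, which builds on Tian's population gradients \cite{tian} and is still the guarantee quoted in recent applications \cite{zhang}. Oh, Lyu and Son \cite{oh} prove Sobolev acceleration for shallow ReLU networks whose student and teacher have equal width. In their analysis, the linearized Sobolev flow at the teacher is twice the $L^2$ flow. Very wide models are treated in \cite{cocola} for Sobolev Training and in \cite{cisneros,xlh} for neural operators.

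For ordinary networks with the $L^2$ loss, extra neurons destroy the local Polyak--\L ojasiewicz inequality \cite{safran}. Zhou, Ge and Jin \cite{zgj} prove a local $O(1/t)$ bound on the loss, and we borrow their grouping of neurons by target direction. Xu and Du \cite{xudu} prove the rate $\Theta(t^{-3})$ for the loss with one teacher neuron. Our lower bound adapts their idea that distinct neurons can only merge slowly. The description by masses and directions follows Chizat \cite{chizat}, whose exponential rates require a regularizer.

That pointwise differentiation of ReLU derivative losses drops a term was observed for the Deep Ritz method in \cite{failure,baharlouei}. The resulting attraction and repulsion resemble those in gradient flows of the distance kernel \cite{hertrich,rosenzweig}.

\section{Proposed method}\label{sec:method}
This section specifies how the derivative loss is differentiated and then states the convergence results.

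\subsection{Approximating derivatives by difference quotients}
The \emph{$L^2$ flow} $W_{L^2}$ solves $\dot W=-\nabla\cL_{L^2}$. For the Sobolev loss there are three natural flows. We always start them from a matrix $W_0$ with nonzero columns.

The \emph{pointwise flow} $W_{pt}$ solves
\[
\dot W=-\E\big[\partial_W(\|R(x)\|^2+\lambda\|D_xR(x)\|^2)\big].
\]
Here the indicators $\mathbf 1_{\{w_i^Tx>0\}}$ in $D_xR$ have derivative zero for almost every $x$. This is the flow analyzed in \cite{crh}.

The \emph{mesh flow} $W_h$ follows the same rule after the derivative is replaced by a difference quotient. For $0<h\le1$, let $\rho=1-h^2/2$ and $x'=\rho x+\sqrt{1-\rho^2}\,\xi$. Then $x'$ is another standard Gaussian query point, and $x'-x\sim\mathcal N(0,h^2I_n)$. The flow is
\[
\dot W=-\E\big[\partial_W(\|R(x)\|^2+\lambda h^{-2}\|R(x')-R(x)\|^2)\big].
\]
It uses only values of the output functions.

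The \emph{exact flow} $W_{ex}$ is the gradient flow of $\cL_{Sob}$ itself. Write $a_i=\|w_i\|^2$ and $e_i=w_i/\|w_i\|$, and define $a_j^*,e_j^*$ likewise. For unit vectors $e,e'$ at angle $\theta$, set
\[
q(\theta)=\frac{\sin\theta+(1+\lambda)(\pi-\theta)\cos\theta}{2\pi},\qquad A(e,e')=\Phi(e)^T\Phi(e'),\qquad H(e,e')=A(e,e')q(\theta).
\]
By the Gaussian formulas in Appendix~\ref{app:notation},
\begin{equation}\label{eq:loss}
\cL_{Sob}=\sum_{i,l}a_ia_lH(e_i,e_l)-2\sum_{i,j}a_ia_j^*H(e_i,e_j^*)+\text{const}.
\end{equation}
Let $\nabla_1$ be the spherical gradient in the first variable, and put
\[
G(e,e')=\nabla_1H(e,e')=q(\theta)\nabla_1A(e,e')-A(e,e')q'(\theta)\tau(e,e').
\]
Then $\dot W=-\nabla\cL_{Sob}$ reads
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot a_i&=-8a_i\Big[\sum_la_lH(e_i,e_l)-\sum_ja_j^*H(e_i,e_j^*)\Big],\\
\dot e_i&=-2\Big[\sum_la_lG(e_i,e_l)-\sum_ja_j^*G(e_i,e_j^*)\Big].
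\end{aligned}
\end{equation}
Since $q'(0)=-\lambda/(2\pi)$ and $q'(\pi)=\lambda/(2\pi)$, the loss has kinks. If $e_i=\pm e_l$ or $e_i=\pm e_j^*$, the corresponding $\tau$ may be any vector orthogonal to $e_i$ of norm at most one. Writing $\tau_{il}$ for the vector used for the pair $(e_i,e_l)$, we require that $\tau_{il}=-\tau_{li}$ when $e_i=e_l$. In particular, $\tau_{ii}=0$.

An exact flow is a locally Lipschitz curve that satisfies \eqref{eq:flow} in this sense for almost every $t$. The admissible velocities form a convex set containing the limits of the negative gradients at nearby generic points, so every Clarke subgradient flow is included. Our results hold for all solutions.

\begin{lemma}\label{lem:mesh}
Mesh flows from $W_0$ exist for all $t\ge0$. Every sequence of them with $h\to0$ has a subsequence that converges, uniformly on bounded time intervals, to an exact flow from $W_0$.
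\end{lemma}

Thus exact flows exist, and they describe training with difference quotients on fine meshes. The lemma is proved in Appendix~\ref{app:mesh}.

\subsection{Convergence analysis for kernels of arbitrary rank}
For initializations far from the target, we use one more condition.
\begin{itemize}
\item[(B)] We have $m^*=1$, and there are $\eta>0$ and $\bar\theta\in(0,\pi)$ such that $\tau(e,e^*)^TG(e,e^*)\ge\eta$ whenever $0<\theta(e,e^*)<\bar\theta$.
\end{itemize}
Let $\theta_\lambda$ be the unique zero of $q$ in $(\pi/2,\pi)$.

\begin{lemma}\label{lem:inputs}
Let $m^*=1$ and $w^*\ne0$. Conditions (A) and (B) hold with $\bar\theta=\theta_\lambda$ for the inputs \eqref{eq:special}. They also hold, almost surely for all large $N$, if the $v_k$ are independent centered Gaussian fields with covariance $\exp(-\|y-y'\|^2/(2\ell^2))$, where $\ell>0$.
\end{lemma}

See Appendix~\ref{app:inputs} for the proof. We can now state the main theorem.

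\begin{theorem}\label{thm:main}
Assume (A), and let $m\ge m^*$ be arbitrary.
\begin{itemize}
\item[(i)] Put $\underline a=\min_i\|w_i(0)\|^2$ and $\Lambda=\log(2+1/\underline a)$, and let $0<\varepsilon\le c/\Lambda$. Suppose that a partition $\cI_1,\dots,\cI_{m^*}$ of the indices satisfies, for every $j$,
\[
\theta(w_i(0),w_j^*)\le\varepsilon\quad(i\in\cI_j),\qquad \Big|\sum_{i\in\cI_j}\|w_i(0)\|^2-\|w_j^*\|^2\Big|\le\varepsilon .
\]
Let $T_0=C(1+\varepsilon/\underline a)\Lambda$. Then every exact flow has a limit $W_\infty\in\cM$, and for $t\ge T_0$,
\[
e_i(t)=e_j^*\quad(i\in\cI_j),\qquad \|W_{ex}(t)-W_\infty\|\le C\varepsilon e^{-c(t-T_0)} .
\]

\item[(ii)] Assume (B), and let the constants depend also on $\eta$. Suppose that $\|W_0\|\le c$ and $\theta(w_i(0),w^*)<\bar\theta$ for all $i$. Then every exact flow has a limit $W_\infty\in\cM$, and for $t\ge\pi/(\eta\|w^*\|^2)$,
\[
e_i(t)=e^*\quad\text{for all }i,\qquad \|W_{ex}(t)-W_\infty\|\le\frac{C}{\|W_0\|^2}\,e^{-4(1+\lambda)\|\Phi(w^*)\|^2t}.
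\]

\item[(iii)] If $W_0$ is as in (i) or (ii), there are $c',C',h_0>0$, depending also on $W_0$, such that
\[
d(W_h(t))\le C'(e^{-c't}+h)\qquad\text{for }h\le h_0\text{ and }0\le t\le h^{-1/2}.
\]

\item[(iv)] Let $m>m^*$, and suppose only that the directions $e_i(0)$ are distinct. Then
\[
\limsup_{t\to\infty}\ t\,d(W_{L^2}(t))\ge c .
\]
If $d(W_{L^2}(t))\to0$, then also
\[
\lim_{t\to\infty}\frac{\log d(W_{L^2}(t))}{t}=0,\qquad \int_0^\infty\cL_{L^2}(W_{L^2}(t))^{1/3}\,dt=\infty .
\]
For the data \eqref{eq:special}, the pointwise flow is slow as well: if $d(W_{pt}(t))\to0$, then $\int_0^\infty d(W_{pt}(t))\,dt=\infty$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

When $m>m^*$, part (iv) applies to almost every initialization allowed in (i) or (ii). From such a point, the exact flow drives both $d$ and $\cL_{L^2}$ to zero exponentially. The $L^2$ flow either fails to recover the kernel or has a loss that is not $O(t^{-p})$ for any $p>3$. No constant learning rate closes this gap. By (iii), the mesh flow reaches accuracy $O(h)$ in time $O(\log(1/h))$.

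Part (ii) covers random initialization in high dimension. In either case of Lemma~\ref{lem:inputs}, draw the entries of $W_0$ independently from $\mathcal N(0,c^2/(2nm))$. By the Chernoff bound for $\chi^2$ variables and the spherical cap bound \cite[Lemma 2.2]{ball}, the hypotheses of (ii) hold with probability at least $1-e^{-nm/8}-me^{-n\cos^2\theta_\lambda/2}$.

\subsection{Convergence analysis for kernels of rank one}
We return to the setting of \cite{crh}. For each of the flows, let $\cV(w)$ denote the value of $\frac{d}{dt}\|w(t)-w^*\|^2$ when the flow is at the point $w$.

\begin{theorem}\label{thm:one}
Assume \eqref{eq:special} and $m=1$.
\begin{itemize}
\item[(i)] Put $\Gamma(w)=\frac{\mu^2}{14\pi^2}\|w^*\|^3\|w\|\,\|w-w^*\|^2$. For every $w\ne0$ with $w^Tw^*\ge0$,
\[
\cV_{ex}(w)\le\cV_{pt}(w)\le\cV_{L^2}(w)-\lambda\Gamma(w)\le-(1+\lambda)\Gamma(w).
\]
\item[(ii)] Let $\|w_0-w^*\|<\|w^*\|$ and $\gamma=\mu^2\|w^*\|^4$. Then all three flows converge exponentially to $w^*$, and $e^{(1+\lambda)\gamma t}\|w_{ex}(t)-w^*\|$ is bounded. If $w_0$ is not parallel to $w^*$, then
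\[
\|w_{L^2}(t)-w^*\|=e^{-\gamma t/4+o(t)},\qquad \|w_{pt}(t)-w^*\|=e^{-(1+\lambda)\gamma t/4+o(t)}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:one}. With $\lambda=1$, this contains the main theorem of \cite{crh}, whose comparison is likewise made at a common point. The assumed inequality is no longer needed, the ball is replaced by a half-space in the comparison, and the gain is strict also when $w\neq w^*$ is parallel to $w^*$.

\section{Conclusion}
For a kernel of rank one, the derivative term improves the convergence exponent by a constant factor. For an overestimated rank, it replaces a rate that is at best $1/t$ by an exponential one, provided that the gradient accounts for the motion of the ReLU kinks. Difference quotients do so down to the mesh scale.

Like the theorem of \cite{crh}, our results concern population losses with Gaussian query points in continuous time. For targets of rank greater than one, the convergence result is local. Our mesh flow uses two-point differences, whereas the experiments of \cite{crh} use moving least squares. Finite samples, discrete steps and global convergence for general targets are not treated here.

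\appendix

\section{Notations}\label{app:notation}
We use the following notation and facts in the proofs.
\begin{itemize}
\item For jointly Gaussian standard normal variables $X,Y$ with correlation $z$, the arc-cosine formulas \cite{chosaul} state that
\begin{align*}
\E[\sigma(X)\sigma(Y)]&=\cK(z):=\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}{2\pi},\\
\mathbb P(X>0,Y>0)&=\cK'(z)=\frac{\pi-\arccos z}{2\pi}.
\end{align*}
Thus $q(\theta)=\cK(z)+\lambda z\cK'(z)$, with $z=\cos\theta$, is the Sobolev inner product of two unit ReLU neurons at angle $\theta$. This gives \eqref{eq:loss}.

\item For unit vectors at angle $\theta$, Theorem 1 of \cite{tian} states that
\begin{equation}\label{eq:tian}
\E[\mathbf 1_{\{e^Tx>0\}}\sigma(e'^Tx)\,x]=\frac{(\pi-\theta)e'+\sin\theta\,e}{2\pi}.
\end{equation}

\item For a Borel function $f$ of polynomial growth, $[f]=\sup_{\|e\|=1}(\E\|f(P_ex)\|^2)^{1/2}$.

\item Given a partition $\cI_1,\dots,\cI_{m^*}$ and $i\in\cI_j$, let $\theta_i=\theta(e_i,e_j^*)$, and let $\tau_i=\tau(e_i,e_j^*)$ if $0<\theta_i<\pi$. Put
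\[
\delta_j=\sum_{i\in\cI_j}a_i-a_j^*,\qquad S=\sum_ia_i\theta_i,\qquad U=\sum_{i:\,\theta_i>0}a_i,\qquad \Theta=\max_i\theta_i .
\]

\item The matrix $\mathbf H=(H(e_j^*,e_{j'}^*))_{j,j'}$ is the Gram matrix of the functions $\Phi(e_j^*)\sigma(e_j^{*T}x)$. By (A), these have kinks on distinct hyperplanes, so $\mathbf H$ is positive definite. Hence $D=(\delta^T\mathbf H\delta)^{1/2}$ is comparable to $\|\delta\|$.

\item We fix $\Theta_0\in(0,\pi/4]$ such that $\theta(e_j^*,\pm e_{j'}^*)\ge4\Theta_0$ for $j\ne j'$, and such that $\|\Phi(e)\|\ge c$ whenever $e$ is within angle $\Theta_0$ of some $e_j^*$.

\item Differential inequalities hold for almost every $t$. A nonnegative Lipschitz function has derivative zero almost everywhere on its zero set. We apply this to $\theta_i$ and $D$.
\end{itemize}

\section{Proof of the results in Section \ref{sec:method}}
We begin with the regularity of $\cA f$. It shows in particular that $\Phi$ is Lipschitz and that its Jacobian $D_w\Phi$ is Lipschitz on the sphere.

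\begin{lemma}\label{lem:regular}
Let $f$ be Borel and of polynomial growth. Then $\cA f$ is positively homogeneous of degree one and $C^1$ away from the origin. For unit vectors $e,e'$,
\[
\|\cA f(e)\|+\|D_w\cA f(e)\|\le C[f],\qquad \|D_w\cA f(e)-D_w\cA f(e')\|\le C[f]\,\theta(e,e').
\]
\end{lemma}
\begin{proof}
Dominated convergence gives $D_w\cA f(w)=\E[\mathbf 1_{\{w^Tx>0\}}f(x)x^T]$. Choose coordinates whose first two axes span a plane containing $e$ and $e'$. Write $x=(r\cos\phi,r\sin\phi,x'')$ with $r\in\R$ and $\phi\in[0,\pi)$. The Gaussian measure is $(2\pi)^{-1/2}|r|\,d\phi$ times the standard Gaussian measure on the hyperplane where $\phi$ is fixed. By the Cauchy--Schwarz inequality on each hyperplane,
\[
\E[\mathbf 1_{\{\phi\in J\}}\|f(x)\|\|x\|]\le C[f]\,|J|
\]
for every measurable $J\subset[0,\pi)$. Taking $J=[0,\pi)$ gives the first bound. The signs of $e^Tx$ and $e'^Tx$ differ for a set of $\phi$ of length $\theta(e,e')$, which gives the second.
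\end{proof}

\subsection{Proof of Lemma \ref{lem:mesh}}\label{app:mesh}
The integrand that defines the mesh flow is almost surely differentiable at a given $W$, and it is locally Lipschitz in $W$ with an integrable constant. Differentiation therefore commutes with expectation. Let $z=\cos\theta$, and let $\langle\cdot\rangle$ be the average over $s\in[\rho,1]$. Since $h^2=2(1-\rho)$, the mesh flow is the gradient flow of \eqref{eq:loss} with $q$ replaced by
\[
q_h(\theta)=\cK(z)+\lambda\frac{\cK(z)-\cK(\rho z)}{1-\rho}=\cK(z)+\lambda\langle z\cK'(sz)\rangle .
\]
Using $\cK''(z)=1/(2\pi\sqrt{1-z^2})$, we find
\begin{align*}
-q'(\theta)&=(1+\lambda)\cK'(z)\sin\theta+\frac{\lambda z}{2\pi},\\
-q_h'(\theta)&=\big(\cK'(z)+\lambda\langle\cK'(sz)\rangle\big)\sin\theta+\frac{\lambda z}{2\pi}\chi_h(\theta),\qquad \chi_h(\theta)=\Big\langle\frac{s\sin\theta}{\sqrt{1-s^2z^2}}\Big\rangle .
\end{align*}
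Here $1-s^2z^2=s^2\sin^2\theta+1-s^2$, with $s\ge1/2$ and $1-s^2\le h^2$. Hence
\begin{equation}\label{eq:chi}
0\le1-\chi_h(\theta)\le\min(1,\,2h^2/\sin^2\theta),
\end{equation}
and so $(1-\chi_h)\sin\theta=O(h)$. Also, $\cK'$ is H\"older continuous of order $1/2$. It follows that, uniformly in $\theta$,
\begin{equation}\label{eq:qh}
q_h=q+O(h),\qquad q_h'=\chi_hq'+O(h).
\end{equation}
Thus the mesh flow is \eqref{eq:flow} with each $\tau$ replaced by $\chi_h\tau$, up to errors $O(h)$ in $H$ and $G$.

For fixed $h$, we have $\chi_h(\theta)\to0$ as $\sin\theta\to0$. The vector field is therefore continuous, and local solutions exist. The kernels $Aq$ and $Aq_h$ are Gram kernels, hence positive semidefinite. Both mesh flows and exact flows therefore satisfy, uniformly in $h$,
\begin{equation}\label{eq:apriori}
\frac{d}{dt}\|W\|^2\le C\|W\|^2,\qquad \Big|\frac{d}{dt}\log a_i\Big|+\|\dot e_i\|\le C(1+\|W\|^2).
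\end{equation}
So solutions are global, and their columns stay nonzero.

By the Arzel\`a--Ascoli theorem, a subsequence of the $W_h$ converges locally uniformly. Along a further subsequence, each of the functions $\chi_h\tau$ converges weak-$*$ in $L^\infty(0,\infty)$. Each limit has norm at most one and is orthogonal to the corresponding $e_i$. By \eqref{eq:chi}, it equals $\tau(e,e')$ at almost every time at which the limiting pair $(e,e')$ is not parallel. Finally, $\|\tau(e,e')+\tau(e',e)\|=2\sin(\theta(e,e')/2)$, so the limits satisfy $\tau_{il}=-\tau_{li}$ almost everywhere on $\{e_i=e_l\}$. The equations are affine in the vectors $\tau$, so we may pass to the limit in their integral form. This yields an exact flow. \qed

\subsection{Proof of Lemma \ref{lem:inputs}}\label{app:inputs}
On $(\pi/2,\pi)$, the equation $q=0$ reads $\tan(\pi-\theta)=(1+\lambda)(\pi-\theta)$. It has one solution $\theta_\lambda$, and $q\ge0$ on $[0,\theta_\lambda]$. The formula for $q'$ above shows that $q'<0$ on $[0,\pi/2]$. On $(\pi/2,\theta_\lambda]$ we have $q\cos\theta\le0$ and
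\[
2\pi(q\cos\theta-q'\sin\theta)=(1+\lambda)(\pi-\theta+\sin\theta\cos\theta)>0,
\]
so $q'<0$ there too. Suppose that $A(e,e^*)=g(\theta(e,e^*))$ with $g>0$ and $g'\le0$ on $[0,\theta_\lambda]$. Then $\tau^TG=-(gq)'\ge-gq'$, which has a positive minimum on this interval, and (B) follows.

For the inputs \eqref{eq:special}, this applies with $g(\theta)=\frac12\mu^2\|w^*\|^2\cK(\cos\theta)$.

For Gaussian fields, the suprema over unit cubes have uniform Gaussian tails. By the Borel--Cantelli lemma, the samples have at most polynomial growth. The mean of $A(e,e^*)$ is
\[
\E_{x,y}\big[\sigma(e^Tx)\sigma(e^{*T}y)e^{-\|x-y\|^2/(2\ell^2)}\big]=C_{n,\ell}\,\cK\Big(\frac{e^Te^*}{1+\ell^2}\Big),\qquad C_{n,\ell}>0,
\]
because the weighted law of $(x,y)$ is a multiple of a Gaussian law with coordinatewise correlation $1/(1+\ell^2)$. This mean has the required form $g$. Moreover, $A(\cdot,e^*)=\cA\psi_N$ with $\psi_N=N^{-1}\sum_k\cA v_k(e^*)\,v_k$. By the strong law of large numbers in Gaussian $L^2$, $\psi_N$ converges to its mean almost surely. By the Cauchy--Schwarz inequality, $A(\cdot,e^*)$ and its gradient then converge uniformly on the sphere. Hence (B) holds and $\Phi(e^*)\ne0$ for all large $N$. \qed

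\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Three auxiliary lemmas are needed. The first isolates the part of the angular velocity that comes from the kink.

\begin{lemma}\label{lem:angle}
Along an exact flow, suppose that $\Theta\le\Theta_0$, $i\in\cI_j$ and $\theta_i>0$. Then
\[
\dot\theta_i\le-c\sum_{l\in\cI_j}a_l(1-\tau_i^T\tau_{il})+2\sum_{j'}\delta_{j'}\tau_i^TG(e_i,e_{j'}^*)+CS .
\]
Every term of the first sum is nonnegative, and the term $l=i$ equals $a_i$.
\end{lemma}
\begin{proof}
Since $\dot\theta_i=-\tau_i^T\dot e_i$, equation \eqref{eq:flow} gives
\begin{equation}\label{eq:split}
\dot\theta_i=2\sum_{j'}\delta_{j'}\tau_i^TG(e_i,e_{j'}^*)+2\sum_{j'}\sum_{l\in\cI_{j'}}a_l\,\tau_i^T\big(G(e_i,e_l)-G(e_i,e_{j'}^*)\big).
\end{equation}
For $j'\ne j$, the angles involved stay away from $0$ and $\pi$. There $G(e_i,\cdot)$ is Lipschitz, so the difference is $O(\theta_l)$.

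For $j'=j$, put $\omega=\lambda\|\Phi(e_i)\|^2/(2\pi)\ge c$ and write
\[
G(e_i,e')=\omega\,\tau(e_i,e')+q(\theta(e_i,e'))\nabla_1A(e_i,e')+b(e')\tau(e_i,e'),
\]
where $b(e')=-A(e_i,e')q'(\theta(e_i,e'))-\omega$. The second term is Lipschitz in $e'$. The function $b$ is Lipschitz and $b(e_i)=0$, so $|b(e_j^*)|\le C\theta_i$. Moreover,
\[
\|\tau_{il}-\tau_i\|\le2\theta_l/\sin\theta_i .
\]
If $e_l\ne e_i$, this follows from the definition of $\tau$ and $\|P_{e_i}e_j^*\|=\sin\theta_i$. If $e_l=e_i$, the right side is at least $2$. Therefore
\[
\|b(e_l)\tau_{il}-b(e_j^*)\tau_i\|\le|b(e_l)-b(e_j^*)|+|b(e_j^*)|\,\|\tau_{il}-\tau_i\|\le C\theta_l .
\]
Thus $G(e_i,e_l)-G(e_i,e_j^*)=\omega(\tau_{il}-\tau_i)+O(\theta_l)$. Inserting this in \eqref{eq:split} proves the lemma.
\end{proof}

The second lemma shows that repulsion cancels at most a fixed fraction of the attraction.

\begin{lemma}\label{lem:triangle}
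If $\Theta\le\Theta_0$ and $J=\{i\in\cI_j:\theta_i>0\}$, then
\[
\sum_{i,l\in J}a_ia_l\,\tau_i^T\tau_{il}\le\frac1{\sqrt2}\Big(\sum_{i\in J}a_i\Big)^2 .
\]
\end{lemma}
\begin{proof}
Let $\zeta_i=\tau(e_j^*,e_i)$. We claim that
\begin{equation}\label{eq:pair}
\tau_i^T\tau_{il}+\tau_l^T\tau_{li}\le\|\zeta_i-\zeta_l\|\qquad(i,l\in J).
\end{equation}
If $e_i=e_l$, both sides vanish because $\tau_{il}=-\tau_{li}$. Otherwise, let $\alpha_i,\alpha_l,\alpha_*\in[0,\pi]$ be the angles of the spherical triangle with vertices $e_i,e_l,e_j^*$. Their sum is at least $\pi$. This includes the degenerate case, where they are $0,0,\pi$ in some order. Hence $\cos\frac{\alpha_i+\alpha_l}2\le\sin\frac{\alpha_*}2$, and the left side of \eqref{eq:pair} equals
\[
\cos\alpha_i+\cos\alpha_l=2\cos\frac{\alpha_i+\alpha_l}2\cos\frac{\alpha_i-\alpha_l}2\le2\sin\frac{\alpha_*}2=\|\zeta_i-\zeta_l\| .
\]
Put $U_J=\sum_{i\in J}a_i$. Then
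\[
\sum_{i,l\in J}a_ia_l\|\zeta_i-\zeta_l\|^2=2U_J^2-2\Big\|\sum_{i\in J}a_i\zeta_i\Big\|^2\le2U_J^2 .
\]
The Cauchy--Schwarz inequality gives $\sum_{i,l\in J}a_ia_l\|\zeta_i-\zeta_l\|\le\sqrt2\,U_J^2$. Now multiply \eqref{eq:pair} by $a_ia_l/2$ and sum.
\end{proof}

The third lemma is used for the lower bounds.

\begin{lemma}\label{lem:trace}
If $d(W)\le1$, then $\|R(x)\|\le Cd(W)\|x\|$ for all $x$, and
\[
[R]\le C\min\big(d(W),\,\cL_{L^2}(W)^{1/3}\big).
\]
\end{lemma}
\begin{proof}
Let $W'$ be a nearest point of $\cM$. Then $\|W'\|=\|W^*\|$ and $\|W\|\le C$. Since $\Phi$ is Lipschitz and $\Phi(0)=0$,
\[
\|R(x)\|\le C\|x\|\sum_i(\|w_i\|+\|w_i'\|)\|w_i-w_i'\|\le Cd(W)\|x\| .
\]
In particular, $[R]\le Cd(W)$. Next, $R(0)=0$ and $R$ is $C$-Lipschitz. For a unit vector $e$, the function $g(s)=(\E\|R(se+P_ex)\|^2)^{1/2}$ is then $C$-Lipschitz, and $g(0)\le C\sqrt n$. So $g(s)\ge g(0)/2$ on the interval $|s|\le g(0)/(2C)$. This interval lies in $[-\sqrt n,\sqrt n]$, where the Gaussian density is bounded below. Hence $\cL_{L^2}=\E[g(e^Tx)^2]\ge c\,g(0)^3$.
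\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\vartheta=B\varepsilon$, where $B>\sqrt{m^*}$ is a constant fixed in Step 3. The constants in Steps 1 to 3 do not depend on $B$, as long as $\vartheta$ is below a fixed small threshold. Let $[0,T)$ be the maximal interval on which
\begin{equation}\label{eq:boot}
\Theta<\vartheta,\qquad\|\delta\|<\vartheta,\qquad a_i>a_i(0)/2\quad\text{for all }i .
\end{equation}

\emph{Step 1: differential inequalities on $[0,T)$.}
For $i\in\cI_j$, the bracket in the first equation of \eqref{eq:flow} equals
\[
\sum_{j'}\delta_{j'}H(e_i,e_{j'}^*)+O(S)=(\mathbf H\delta)_j+O(\theta_i\|\delta\|+S),
\]
because $H$ is Lipschitz. Therefore
\begin{equation}\label{eq:mass}
\Big|\frac d{dt}\log a_i\Big|\le C(D+S),\qquad \dot\delta_j=-8(a_j^*+\delta_j)(\mathbf H\delta)_j+O(S).
\end{equation}
Since $a_j^*+\delta_j\ge a_j^*/2$, we obtain $D\dot D=(\mathbf H\delta)^T\dot\delta\le-cD^2+CDS$. Lemma~\ref{lem:angle} gives
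\begin{equation}\label{eq:single}
\dot\theta_i\le-ca_i+C(D+S)\qquad\text{when }\theta_i>0 .
\end{equation}
To estimate $\dot S$, multiply the inequality of Lemma~\ref{lem:angle} by $a_i$ and sum over the $i$ with $\theta_i>0$. Discard the terms with $\theta_l=0$ and apply Lemma~\ref{lem:triangle} to each group. The squares of the group sums add up to at least $U^2/m^*$, so $\sum_ia_i\dot\theta_i\le-cU^2+CU(D+S)$. Also $\sum_i\dot a_i\theta_i\le C(D+S)S$ and $S\le U$. For suitable constants $c_1,C_1$, we conclude that
\begin{equation}\label{eq:system}
\dot S\le-c_1U^2+C_1U(D+S),\qquad \dot D\le-c_1D+C_1S .
\end{equation}

\emph{Step 2: a Lyapunov function.}
Let $E=S+KD^2$ with $K=2C_1^2/c_1^2$. Young's inequality gives
\[
C_1UD\le\frac{c_1}4U^2+\frac{Kc_1}2D^2,\qquad 2KC_1DS\le\frac{Kc_1}2D^2+CS^2 .
\]
Since $S\le\vartheta U$ and $\vartheta$ is small, \eqref{eq:system} yields
\[
\dot E\le-\frac{c_1}2U^2-Kc_1D^2 .
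\]
If $S>0$, then $U\ge S/\vartheta$ and $U\ge\underline a/2$. Hence $U^2\ge S(S+\underline a\vartheta)/(4\vartheta^2)$ in all cases. One of $KD^2$ and $S$ is at least $E/2$, so
\begin{equation}\label{eq:lyap}
\dot E\le-cE\min\Big(1,\frac{E+\underline a\vartheta}{\vartheta^2}\Big).
\end{equation}

\emph{Step 3: the flow stays in the region \eqref{eq:boot}.}
By \eqref{eq:lyap},
\[
E\le C\Big(1+\frac{\vartheta^2}{E+\underline a\vartheta}\Big)(-\dot E).
\]
As $E(0)\le C\varepsilon\le C\vartheta$, integration gives
\[
\int_0^TS\,dt\le CE(0)+C\vartheta^2\log\Big(1+\frac{E(0)}{\underline a\vartheta}\Big)\le C\varepsilon(1+B^2\varepsilon\Lambda).
\]
Suppose that $B^2\varepsilon\Lambda\le1$. The second inequality in \eqref{eq:system} then gives $D\le C\varepsilon$ and $\int_0^TD\,dt\le C\varepsilon$. Together with \eqref{eq:mass} and \eqref{eq:single}, this shows that on $[0,T)$
\[
\Theta\le C_2\varepsilon,\qquad\|\delta\|\le C_2\varepsilon,\qquad|\log(a_i/a_i(0))|\le C_2\varepsilon,
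\]
with $C_2$ independent of $B$. Fix $B=2C_2+\sqrt{m^*}$. Then choose the constant in $\varepsilon\le c/\Lambda$ so small that $B^2\varepsilon\Lambda\le1$, that $C_2\varepsilon<\log2$, and that $\vartheta$ is below its threshold. This is possible because $\Lambda\ge\log2$. All inequalities in \eqref{eq:boot} now hold with a margin, so $T=\infty$.

\emph{Step 4: alignment and convergence.}
By \eqref{eq:lyap}, $E(t)\le C\varepsilon\exp(-ct/(1+\varepsilon/\underline a))$. Also $D+S\le C\sqrt E$. Hence, after time $C(1+\varepsilon/\underline a)\Lambda$, inequality \eqref{eq:single} gives $\dot\theta_i\le-c\underline a$ whenever $\theta_i>0$. All angles therefore reach zero within a further time $C\varepsilon/\underline a$, and they remain zero.

For $t\ge T_0$ we thus have $S=0$. By \eqref{eq:system} and \eqref{eq:mass},
\[
\|\dot W\|\le CD\le C\varepsilon e^{-c_1(t-T_0)}.
\]
So $W$ converges at the stated rate. The limit has $\Theta=0$ and $\delta=0$, and hence lies in $\cM$.
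\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
There is one group, and $\delta=\|W\|^2-a^*$. By \eqref{eq:flow} and (B),
\[
\dot\theta_i\le-2\eta a^*+C\|W\|^2\qquad\text{when }0<\theta_i<\bar\theta .
\]
Let $T_1=\pi/(\eta a^*)$. If $\|W_0\|$ is small enough, \eqref{eq:apriori} ensures that on $[0,T_1]$ we have $\|W\|^2\le a^*/2$, $C\|W\|^2\le\eta a^*$ and $a_i\ge ca_i(0)$. Each $\theta_i$ then decreases at speed at least $\eta a^*$ while it is positive. Hence $\Theta(T_1)=0$.

Let $T_2$ be the supremum of the times $t\ge T_1$ such that $\Theta=0$ on $[T_1,t]$. Between $T_1$ and $T_2$,
\begin{equation}\label{eq:logistic}
\dot a_i=\gamma_*a_i\Big(1-\frac{\|W\|^2}{a^*}\Big),\qquad\gamma_*=8a^*H(e^*,e^*)=4(1+\lambda)\|\Phi(w^*)\|^2 .
\end{equation}
Summing over $i$ and solving, we obtain
\begin{equation}\label{eq:solved}
\frac{a^*}{\|W(t)\|^2}-1=\Big(\frac{a^*}{\|W(T_1)\|^2}-1\Big)e^{-\gamma_*(t-T_1)}>0 .
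\end{equation}
Suppose that $T_2<\infty$. On a short interval after $T_2$ we still have $\delta<0$ and $\Theta<\min(\Theta_0,\bar\theta)$. By (B), the middle term in Lemma~\ref{lem:angle} is then negative. So $\dot\theta_i\le-ca_i+CS$ whenever $\theta_i>0$. The right side is negative near $T_2$, because $S(T_2)=0$. Thus all angles stay zero beyond $T_2$, a contradiction.

Hence $T_2=\infty$. By \eqref{eq:logistic}, all columns grow by a common factor after time $T_1$. So $W$ converges to some $W_\infty\in\cM$, and
\[
\|W-W_\infty\|=\sqrt{a^*}-\|W\|\le\sqrt{a^*}\Big(\frac{a^*}{\|W\|^2}-1\Big).
\]
The claim follows from \eqref{eq:solved} and $\|W(T_1)\|\ge c\|W_0\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
In this proof, constants may depend on $W_0$. The estimates above are uniform over all exact flows from $W_0$. These flows satisfy $a_i\ge4b$ at all times for some $b>0$, and $\Theta+D\to0$ uniformly. By Lemma~\ref{lem:mesh}, for each $\zeta>0$ there are therefore $T$ and $h_0$ such that every mesh flow with $h\le h_0$ has $\Theta+D\le\zeta$ and $a_i\ge2b$ at time $T$.

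Consider the region where $\Theta+D\le\zeta_1$ and all $a_i\ge b$, with $\zeta_1$ small. Let $i\in\cI_j$ and $\theta_i>0$. By \eqref{eq:chi} and \eqref{eq:qh}, each other group, together with its target neuron, contributes $O(D+\Theta+h)$ to $\dot e_i$. For $e'=e_j^*$ or $e'=e_l$ with $l\in\cI_j$, the mesh version of $G(e_i,e')$ equals
\[
q(0)\nabla_1A(e_i,e_i)+\omega\,\chi_h(\theta(e_i,e'))\,\tau(e_i,e')+O(\Theta+h),
\]
with $\omega$ as in the proof of Lemma~\ref{lem:angle}. The middle term vanishes for $l=i$. Therefore
\begin{align*}
\dot\theta_i&\le2\omega\Big(\sum_{l\in\cI_j\setminus\{i\}}a_l-a_j^*\chi_h(\theta_i)\Big)+C(D+\Theta+h)\\
&\le-cb+C\big(h^2/\theta_i^2+D+\Theta+h\big).
\end{align*}
Fix $\zeta_1$ small and $B_1$ large in terms of $b$. For small $h$, we then have $\dot\theta_i\le-c\theta_i$ whenever $\theta_i\ge B_1h$. The computation of \eqref{eq:mass}, with errors $O(h)$, gives
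\[
\dot D\le-cD+C(\Theta+h),\qquad\Big|\frac d{dt}\log a_i\Big|\le C(D+\Theta+h).
\]
As long as the flow stays in the region, it follows that for $t\ge T$
\[
\Theta(t)+D(t)\le C(\zeta e^{-c(t-T)}+h),\qquad\Big|\log\frac{a_i(t)}{a_i(T)}\Big|\le C(\zeta+ht),
\]
with constants independent of $\zeta$ and $h$. Choose $\zeta$, and then $h_0$, small enough. The flow then cannot leave the region before time $h^{-1/2}$.

Rotating and rescaling each group shows that $d(W)\le C(\Theta+D)$. On $[0,T]$, $d(W_h)$ is bounded by \eqref{eq:apriori}. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
\emph{The $L^2$ flow.}
Write $d(t)=d(W(t))$, and let $R_t$ be the residual at time $t$. All columns solve the same equation
\[
\dot w=V_t(w),\qquad V_t=-2\nabla(\Phi^T\cA R_t).
\]
The field $V_t$ is positively homogeneous of degree one. By Lemma~\ref{lem:regular}, its size and its Lipschitz constant on the sphere are at most $C[R_t]$. Hence it is $C[R_t]$-Lipschitz on $\R^n$. By homogeneity, $sw_i(t)$ solves the same equation for every $s\ge0$. Define
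\[
\Delta(W)=\min\{\|sw_i-s'w_l\|:\ i\ne l,\ s,s'\ge0,\ s^2+s'^2=1\}.
\]
This function is $1$-Lipschitz, and it vanishes on $\cM$ because $m>m^*$. Thus $\Delta\le d$. By hypothesis, $\Delta(W_0)>0$. Gr\"onwall's inequality for each pair of solutions $sw_i$ and $s'w_l$ gives
\begin{equation}\label{eq:lower}
d(t)\ge\Delta(W_0)\exp\Big(-C\int_0^t[R_s]\,ds\Big).
\end{equation}

Suppose that $d(t)\le c_0/t$ for all large $t$. Lemma~\ref{lem:trace} and \eqref{eq:lower} then bound $d(t)$ below by a positive multiple of $t^{-Cc_0}$. This is a contradiction if $Cc_0<1$, which proves the first claim.

Now suppose that $d(t)\to0$. Then $[R_t]\to0$, and \eqref{eq:lower} gives $t^{-1}\log d(t)\to0$. It also forces $\int_0^\infty[R_t]\,dt=\infty$. By Lemma~\ref{lem:trace}, $\int_0^\infty\cL_{L^2}^{1/3}\,dt=\infty$.

\emph{The pointwise flow.}
Under \eqref{eq:special}, we may take $N=1$ and $\mu_1=\mu$, so that $\Phi$ is scalar. Write $R_t(x)=\sum_lb_l\sigma(e_l^Tx)$, where the sum includes the target neuron. By \eqref{eq:tian},
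\begin{gather*}
\E[\mathbf 1_{\{e^Tx>0\}}\nabla_xR_t]=\nabla\cA R_t(e)-Z_t(e)e,\\
Z_t(e)=\frac1{2\pi}\sum_lb_l\sin\theta(e,e_l)=\frac{\E[R_t(P_ex)]}{\sqrt{2\pi}} .
\end{gather*}
When $d\le1$, the first expression shows that $Z_t$ is $C$-Lipschitz, and the second shows that $|Z_t|\le Cd$.

Put $M(w)=\nabla\Phi(w)w^T+\Phi(w)I_n$. By Euler's identity, $V_t=-2M\nabla\cA R_t$. The derivative term adds $-2\lambda M(w_i)\E[\mathbf 1_{\{e_i^Tx>0\}}\nabla_xR_t]$ to $\dot w_i$. Hence
\begin{align*}
\frac d{dt}\log\|w_i\|&=(1+\lambda)e_i^TV_t(e_i)+4\lambda Z_t(e_i)\Phi(e_i),\\
\dot e_i&=(1+\lambda)P_{e_i}V_t(e_i)+2\lambda Z_t(e_i)P_{e_i}\nabla\Phi(e_i).
\end{align*}
Suppose that $d\to0$ and $\int_0^\infty d\,dt<\infty$. The right side of the first equation is $O(d)$, so every $\|w_i\|$ is bounded below. It follows that $\theta_i\le C'd$ for large $t$, where $C'$ depends on the trajectory.

By \eqref{eq:tian}, the map $e\mapsto P_e\nabla\Phi(e)$ is Lipschitz and vanishes at $e^*$. The second equation therefore gives, for large $t$,
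\[
\|\dot e_1-\dot e_2\|\le C(d+\theta_1)\|e_1-e_2\| .
\]
On bounded time intervals, the same inequality holds with a bounded coefficient. The coefficient is thus integrable on $[0,\infty)$, so $\|e_1-e_2\|$ is bounded below by a positive number. This contradicts $\theta_1,\theta_2\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}
Dividing $w$ and $w^*$ by $\|w^*\|$ divides the losses, $\cV$ and $\Gamma$ by $\|w^*\|^6$, and it rescales time by $\|w^*\|^4$. So we assume $\|w^*\|=1$. Let $r=\|w\|$ and $\theta=\theta(w,w^*)\in[0,\pi/2]$, and put
\[
s=\sin\theta,\quad z=\cos\theta,\quad p=1-\frac\theta\pi,\quad\phi=pz+\frac s\pi,\quad\nu=\frac p\phi,\quad b=z+\frac{\nu s^2}2 .
\]
Then $\|w-w^*\|^2=(r-z)^2+s^2$. Since $\phi'=-ps$, we have $\phi\ge1/\pi$. One elementary inequality handles both losses.

\begin{lemma}\label{lem:cubic}
If $\beta\in[0,1]$ and $1-\beta^2\le s$, then for every $r>0$,
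\[
Q(\beta):=2(r^2-\beta^2)(r-b)+\nu s^2\ge\tfrac17\big((r-z)^2+s^2\big).
\]
\end{lemma}
\begin{proof}
Since $p\ge1/2$, we have $1/\nu\le z+2s/\pi\le\sqrt{1+4/\pi^2}<5/4$. So $\nu\ge0.8$. For $\theta>0$, the inequality $b\le1$ is equivalent to $(\pi-\theta)\tan(\theta/2)\le2$. This holds because $u\cot u\le1$ at $u=(\pi-\theta)/2$. From $1-z\le s^2$ we then get $0\le1-b\le0.6s^2$. Hence $z$, $b$ and $\beta$ all lie in $J=[1-s,1]$.

Suppose that $r\in J$. The first term of $Q$ is negative only if $r$ lies between $\beta$ and $b$. Its absolute value is then at most $(1+\beta)(b-\beta)^2/2$. If $\beta\le b$, this is at most $(1-\beta^2)(1-\beta)/2\le s^2/2$. If $b\le\beta$, it is at most $(1-b)^2\le s^2/2$. So $Q\ge0.3s^2$, while $(r-z)^2+s^2\le2s^2$.

Suppose that $r$ has distance $u>0$ from $J$. Then
\[
Q\ge2(r+\beta)u^2+0.8s^2,\qquad(r-z)^2+s^2\le2u^2+3s^2 .
\]
This proves the claim if $r+\beta\ge1/2$. Otherwise $r<1-s\le\beta<1/2$, so $u<s$. In that case $Q\ge0.8s^2$ and $(r-z)^2+s^2\le5s^2$.
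\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Put $\alpha=r^2\phi$. Then $u_k(x;w)=\frac12\mu_k\alpha\,\sigma(w^Tx/r)$, and the arc-cosine formulas give
\[
\cL_{L^2}=\frac{\mu^2}8(\alpha^2-2\alpha\phi+1),\qquad\cL_{Der}=\frac{\mu^2}8(\alpha^2-2\alpha pz+1).
\]
The explicit factor $p$ in $\cL_{Der}$ is twice the expected product of the two indicators. The pointwise gradient is obtained by holding this factor fixed.

Let $\partial=(r-z)\partial_r+(s/r)\partial_\theta$ be the derivative in the direction $w-w^*$. Then
\[
\partial\alpha=2r\phi(r-b),\qquad\partial\phi=-ps^2/r,\qquad\partial z=-s^2/r,\qquad\partial p=-s/(\pi r).
\]
With $\beta_0=(pz/\phi)^{1/2}$, we obtain
\begin{align*}
\cV_{L^2}&=-\frac{\mu^2}2\big[(\alpha-\phi)\partial\alpha-\alpha\,\partial\phi\big]=-\frac{\mu^2}2r\phi^2Q(1),\\
\cV_{pt}-\cV_{L^2}&=-\frac{\lambda\mu^2}2\big[(\alpha-pz)\partial\alpha-\alpha p\,\partial z\big]=-\frac{\lambda\mu^2}2r\phi^2Q(\beta_0),\\
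\cV_{ex}-\cV_{pt}&=\frac{\lambda\mu^2}2\alpha z\,\partial p=-\frac{\lambda\mu^2}{2\pi}r\phi zs\le0 .
\end{align*}
At $\theta=0$, the free vector $\tau$ in the exact flow is orthogonal to $w-w^*$, so these formulas remain valid. Since $1-\beta_0^2=s/(\pi\phi)\le s$, Lemma~\ref{lem:cubic} applies to both $Q(1)$ and $Q(\beta_0)$. Together with $\phi\ge1/\pi$, this proves (i).

For (ii), part (i) shows that $\|w-w^*\|$ does not increase. Hence $r\ge1-\|w_0-w^*\|>0$, and (i) gives exponential convergence of all three flows. The exact flow eventually satisfies the hypotheses of Theorem~\ref{thm:main}(i). It therefore aligns in finite time and then follows \eqref{eq:logistic}, with $\gamma_*=(1+\lambda)\mu^2$. This gives the bound for $w_{ex}$.

In polar coordinates, the pointwise flow is
\begin{align*}
\dot r&=-\frac{\mu^2}2r\phi\Big[(1+\lambda)\phi(r^2-1)+\frac{\lambda s}\pi\Big],\\
\dot\theta&=-\frac{\mu^2}4ps\Big[(1+\lambda)\phi(2-r^2)-\frac{\lambda s}\pi\Big],
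\end{align*}
and the $L^2$ flow is the case $\lambda=0$. If $\theta(0)>0$, then $\theta$ stays positive. As $(r,\theta)\to(1,0)$,
\[
\frac{\dot\theta}\theta\to-\frac{(1+\lambda)\mu^2}4,\qquad\frac d{dt}(r-1)=-\big((1+\lambda)\mu^2+o(1)\big)(r-1)+O(\theta).
\]
So $\theta=e^{-(1+\lambda)\mu^2t/4+o(t)}$, and $|r-1|$ decays at least at this exponential rate. Near $w^*$, the distance $\|w-w^*\|$ is comparable to $\theta+|r-1|$, which gives the stated exponents.
\end{proof}

\end{document}
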